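# SLOW CONVERGENCE AND UNBOUNDED ITERATES OF A MODIFIED SCALED MEMORYLESS BFGS ALGORITHM FOR NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ou and Zhou minimize a convex function by applying a scaled memoryless BFGS method, with secant shift $t>0$, to the Moreau–Yosida regularization with parameter $\lambda$. We show that for small $t\lambda$ this algorithm can be polynomially slower than the proximal point method, even with exact evaluations. Suppose that $C\sqrt{t\lambda}\le\mu\le1/2$, where $C$ depends only on the line search parameters, the sufficient decrease coefficient $\sigma$ being measured relative to $t$. We construct a Lipschitz convex function on a Hilbert space, with a minimizer, on which the error has exact order $k^{-\mu}$ and the iterates tend to infinity in norm. The lower bound for the first $N$ iterations also holds for a coercive polyhedral function of $2N+1$ variables. We also prove two upper bounds, assuming exact evaluations and the existence of a minimizer. If $t\lambda\le1$ and $0<\sigma\le t$, the error decays with an exponent at least proportional to $\sigma t\lambda^2$. If $t\lambda$ is sufficiently large and $\sigma\le t/4$, the error is $o(1/k)$ and the iterates converge weakly.

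*Mathematics Subject Classification.* Primary: 90C25, 90C53; Secondary: 65K05.

*Key words and phrases.* Memoryless BFGS method, Moreau–Yosida regularization, nonmonotone line search, lower bound, weak convergence.

## 1. Introduction

Let $f$ be a continuous convex function on a real Hilbert space $\mathcal H$, for instance $\mathbb R^n$. The problem

$$\min_{x\in\mathcal H}f(x)\tag{1}$$

has the same solutions as the problem of minimizing the smooth function

$$F(x)=\min_{z\in\mathcal H}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\tag{2}$$

the Moreau–Yosida regularization of $f$. The gradient iteration $x_{k+1}=x_k-\lambda\nabla F(x_k)$ is the proximal point method. If a solution lies within distance $R$ of $x_0$, this method converges weakly and its error is at most $R^2/(2\lambda k)$ in every dimension [12].

Many methods try to improve on this iteration by using curvature information, following Fukushima and Qi [11], among others. For large problems, Ou and Zhou [14] combined Andrei's scaled memoryless BFGS direction [2], a shifted secant vector $y_k+ts_k$ of Li–Fukushima type [13], and a variant of the Zhang–Hager line search [18]. Their convergence theorem assumes a bounded level set and states that all accumulation points are optimal. It gives no rate. One may therefore ask whether their algorithm retains the guarantees of the proximal point method.

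The negative results known to us do not answer this question. The counterexamples of Powell [16] and Dai [7] for BFGS methods are nonconvex; see [9] for recent work in this direction. Asl and Overton [3, 5] analyzed the failure of memoryless BFGS on a convex function that is nonsmooth and unbounded below, and studied smoothed problems numerically [4]. Das Gupta et al. [8] found strongly convex examples on which nonlinear conjugate gradient methods have worse contraction factors than gradient descent. Ding et al. [10] used quadratics to obtain a sharp gradient norm bound for full BFGS. We know of no earlier smooth convex function with a minimizer on which a memoryless BFGS method has unbounded iterates or loses the exponent in the $1/k$ rate.

We show that both happen for the algorithm of [14]. All evaluations of $F$ are exact, $f$ has a minimizer, and $\sigma$ denotes the sufficient decrease coefficient of the line search.

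- If $C\sqrt{t\lambda}\le\mu\le1/2$, the error can have exact order $k^{-\mu}$ while $\|x_k\|$ has order $k^{(1-\mu)/2}$ (Theorem 4.6). Here $C$ depends only on the backtracking factor, the nonmonotonicity bound and an upper bound for $\sigma/t$. The example is infinite dimensional. Its finite sections have bounded level sets and exclude any dimension-free rate $o(k^{-\mu})$ in terms of the initial distance to a solution (Corollary 4.7).
- If $t\lambda\le1$ and $0<\sigma\le t$, an exponent proportional to $(\sigma/t)(t\lambda)^2$ is guaranteed (Theorem 4.8).
- If $t\lambda$ exceeds an absolute constant and $\sigma\le t/4$, the error is $o(1/k)$ and the iterates converge weakly (Theorem 4.9).

In the example, the iterates zigzag across a kink along which $F$ decreases very slowly. The gradients on both sides of the kink point in almost the same direction, so steepest descent would leave it at once, but the BFGS correction keeps the iterates on it. We bend this kink slowly through infinitely many dimensions, so that it leads away from any given minimizer.

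Section 2 states the algorithm and some basic facts. Section 3 constructs the example. Section 4 verifies it and proves the upper bounds, and Section 5 lists what remains open.

We write $\langle\cdot,\cdot\rangle$ for the inner product, $ab^T$ for the operator $x\mapsto\langle b,x\rangle a$, and $F^*=\min F$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants.

## 2. Preliminaries

The following facts are standard [6].

**Proposition 2.1.** *The function $F$ is convex and differentiable, and $\nabla F(x)=(x-p(x))/\lambda$, where $p(x)$ is the minimizer in (2). The functions $f$ and $F$ have the same infimum and minimizers, and*

$$\lambda\|\nabla F(x)-\nabla F(x')\|^2\le\langle\nabla F(x)-\nabla F(x'),x-x'\rangle.\tag{3}$$

For vectors $s,w$ with $m=\langle s,w\rangle>0$, put $\theta=\|s\|^2/m$. The scaled memoryless BFGS operator and its inverse are

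$$\begin{aligned}Q(s,w)&=\theta I-\theta\frac{ws^T+sw^T}{m}+\Big(1+\theta\frac{\|w\|^2}{m}\Big)\frac{ss^T}{m},\\ Q(s,w)^{-1}&=\frac1\theta\Big(I-\frac{ss^T}{\|s\|^2}\Big)+\frac{ww^T}{m}.\end{aligned}\tag{4}$$

Thus $Q(s,w)$ is positive definite, $Q(s,w)w=s$, and $Q(s,s)=I$.

**Algorithm 2.1**

**Step 0.** Fix $t,\lambda>0$, $\beta,\gamma\in(0,1)$, $\eta\in[0,1)$, $\rho\in[0,1/2]$, $\sigma,\bar\epsilon\ge0$ and $x_0$. Put $C_0=F(x_0)$, $E_0=1$ and $k=0$.

**Step 1.** Compute $g_k=\nabla F(x_k)$, and stop if it vanishes. Put $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-Q(s_{k-1},y_{k-1}+ts_{k-1})g_k,\qquad s_{k-1}=x_k-x_{k-1},\quad y_{k-1}=g_k-g_{k-1}.$$

**Step 2.** Choose $\epsilon_k\in[0,\bar\epsilon\gamma^k]$. Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ among $1,\beta,\beta^2,\dots$ satisfying

$$F(x_k+\alpha d_k)\le C_k+\rho\alpha\langle g_k,d_k\rangle-\sigma\alpha^2\|d_k\|^2+\epsilon_k.\tag{5}$$

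**Step 3.** Choose $\eta_k\in[0,\eta]$ and put
$$E_{k+1}=\eta_kE_k+1,\qquad C_{k+1}=\frac{\eta_kE_k(C_k+\epsilon_k)+F(x_{k+1})}{E_{k+1}}.$$
Increase $k$ and return to Step 1.

**Remark 2.1.** With $\rho=0$, this includes Algorithm 3.1 of [14] with exact proximal points and zero stopping tolerance. Exact proximal points meet every accuracy requirement there, and the shift used there equals $t$ by (3). We allow $\rho>0$ to show that adding an Armijo term does not prevent the example.

**Remark 2.2.** Put $Z_k=C_k+\epsilon_k-F(x_{k+1})$. Then $Z_k\ge\sigma\|s_k\|^2$. Since $E_k\le1/(1-\eta)$, we have

$$0\le C_{k+1}-F(x_{k+1})\le\eta Z_k,\qquad C_{k+1}\le C_k+\epsilon_k-(1-\eta)Z_k.\tag{6}$$

**Remark 2.3.** Replacing $(f,\lambda,\sigma,\epsilon_k)$ by $(f/t,t\lambda,\sigma/t,\epsilon_k/t)$ and the shift by $1$ preserves the iterates, provided the first direction becomes $d_0=-tg_0$. We use this normalization in the construction and in all proofs. The theorems are stated in the original parameters.

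After a step $s$ that changes the gradient from $g$ to $g'$, the next direction is $T(g,s,g')=-Q(s,w)g'$, where $w=g'-g+s$. By (4),

$$T(g,s,g')=-\theta\hat g+\Big(\frac\theta m\langle w,\hat g\rangle+\omega\Big)s,\qquad \omega=-\frac{\langle g',s\rangle}{m},\quad\hat g=g'+\omega w.\tag{7}$$

The map $T$ commutes with positive scalings and unitary operators. If $s'=\alpha T(g,s,g')$, pairing $Q(s,w)^{-1}s'=-\alpha g'$ with $s$ and $s'$ gives

$$\langle w,s'\rangle=-\alpha\langle g',s\rangle,\qquad -\alpha\langle g',s'\rangle=\frac{m\big(\|s\|^2\|s'\|^2-\langle s,s'\rangle^2\big)}{\|s\|^4}+\frac{\langle w,s'\rangle^2}{m}.\tag{8}$$

Conversely, (8) implies $s'=\alpha T(g,s,g')$ if $m>0$, the vectors $s,s'$ are independent, and $g,g'$ lie in their span.

The next proposition is a form of the smooth convex interpolation condition of [17].

**Proposition 2.2.** *Let $\mathcal P$ be a family of affine functions with uniformly bounded gradients, and suppose that*

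$$f=\sup_{P\in\mathcal P}\Big(P+\frac\lambda2\|\nabla P\|^2\Big)\tag{9}$$

*is finite. Then $F\ge P$ for all $P\in\mathcal P$. Say that $A\in\mathcal P$ dominates at $x$ if*
$$A(x)-P(x)\ge\frac\lambda2\|\nabla A-\nabla P\|^2\quad\text{for all }P\in\mathcal P.$$
*In that case $F(x)=A(x)$ and $\nabla F(x)=\nabla A$.*

*Proof.* The regularization of $P+\frac\lambda2\|\nabla P\|^2$ is $P$, so $F\ge P$. Expanding the squares shows that $A$ dominates at $x$ exactly when it attains the supremum (9) at $z=x-\lambda\nabla A$. Then $\nabla A\in\partial f(z)$, so $z=p(x)$, and both formulas follow. ∎

## 3. The example

As in [16, 7], we first prescribe the iterates and then find the function. Fix $\bar\sigma\ge\max\{1,\sigma\}$. Here and in Section 4.1, the letter $c$ denotes positive constants that depend only on $\beta,\eta,\bar\sigma$.

### 3.1. A zigzag and its perturbations

Let $u,v$ be orthonormal vectors and let $\delta>0$ be small. We use different coordinates for steps and gradients:
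$$(p,S)=pu+\delta S,\qquad[\ell,G]=\ell u+G/\delta\qquad(S,G\perp u).$$
The inner product of these two vectors is $p\ell+\langle S,G\rangle$. The step $(p,S)$ has gradient coordinates $[p,\delta^2S]$, and $\delta^2[\ell,G]$ has step coordinates $(\delta^2\ell,G)$.

Let $T_\delta$ be the map $\delta^2T$ in these coordinates. By (7), it extends smoothly to $\delta=0$ wherever $m>0$. For $s=(p,S)$, $g=[\ell,G]$ and $g'=[\ell',G']$,

$$T_0(g,s,g')=-\theta\,(0,\hat G)+\frac\theta m\langle G'-G,\hat G\rangle\,(p,S),\qquad\hat G=G'+\omega(G'-G),\tag{10}$$

where now $m=\langle g'-g,s\rangle+p^2$ and $\theta=p^2/m$.

In the plane of $u$ and $v$ we abbreviate $(p,zv)$ to $(p,z)$, and similarly for gradients. For planar data with $s=(p,z)$, $s'=(p',z')$, $\Omega=p'z-pz'$ and $\alpha=a\delta^2$, equations (8) become

$$\langle w,s'\rangle=-a\delta^2\langle g',s\rangle,\qquad-a\langle g',s'\rangle=\frac{m\Omega^2}{\|s\|^4}+\frac{a^2\delta^2\langle g',s\rangle^2}{m}.\tag{11}$$

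By continuity, they also hold at $\delta=0$ when $s'=aT_0(g,s,g')$.

**Lemma 3.1.** *There are $q\in(1,1/\beta)$ and positive smooth functions $\xi,h^\pm,a^\pm,\zeta$ of small $\delta\ge0$, depending only on $\beta$ and $\bar\sigma$, such that the vectors*
$$s^+=(q,-1),\qquad s^-=(1,1),\qquad g^\pm=[-\xi,h^\pm]$$
*satisfy*

$$s^\pm=a^\pm T_\delta(g^\mp,s^\mp,g^\pm),\qquad a^\pm\langle g^\pm,s^\mp\rangle=-\zeta.\tag{12}$$

*Moreover, $a^-=\beta a^+$, $h^+>h^-$ and $\min\{h^-,\xi-h^-\}>64\bar\sigma\beta^{-4}$.*

*Proof.* Put $D=\langle s^+,s^-\rangle-\delta^2\zeta$ and
$$K^\pm=\frac{(\|s^\mp\|^2+D)(1+q)^2}{\|s^\mp\|^4}+\frac{\delta^2\zeta^2}{\|s^\mp\|^2+D}.$$
Define planar vectors $g^\pm$ by
$$-a^\pm\langle g^\pm,s^\mp\rangle=\zeta,\qquad-a^\pm\langle g^\pm,s^\pm\rangle=K^\pm.$$
If $g^+-g^-=[0,D]$, both steps satisfy (11), which gives (12). Pairing $g^+-g^-$ with $s^-$ and $s^+$, and taking $a^-=\beta a^+$, we see that this condition is equivalent to
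$$K^--\beta\zeta=a^-D=\beta K^+-\zeta.$$

At $\delta=0$ we have $D=q$ and $K^+=q^3K^-=(1+q)^3$, independently of $\zeta$. The implicit function theorem therefore gives a smooth solution $(\zeta,a^-)$, whose value at $\delta=0$ is
$$\zeta=K^-\frac{\beta q^3-1}{1-\beta},\qquad a^-=K^-\frac{1-\beta^2q^3}{q(1-\beta)}.$$
Also,
$$\xi-h^-=\frac{K^-}{a^-},\qquad h^-=\frac{\zeta-qK^-}{(1+q)a^-}.$$
Let $q\uparrow\beta^{-2/3}$ with $\delta=0$. Then $a^-\downarrow0$ and $\zeta/K^-\to1/\beta>\beta^{-2/3}$, so $\xi-h^-$ and $h^-$ tend to $+\infty$. It suffices to fix $q$ close enough to $\beta^{-2/3}$. ∎

In two steps the zigzag advances by $(1+q)u$, although both gradients point almost along $v$. We next show that it can be steered. Put $\Lambda=\xi+h^+/q$, so that $\langle g^+,s^+\rangle=-q\Lambda$.

**Lemma 3.2.** *Let $\delta$ be small, and let $(g,s)$ and $(g'',s'')$ be close to $(g^+,s^+)$ in coordinates. Then the equations*

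$$s'=a^-T_\delta(g,s,g'),\qquad s''=a^+T_\delta(g',s',g'')\tag{13}$$

*have a locally unique solution $(g',s')$ near $(g^-,s^-)$. In coordinates, it depends smoothly on the data, with a Lipschitz constant independent of $\delta$.*

*Proof.* We apply the implicit function theorem at $\delta=0$, with $\delta$ among the parameters. Fix $g=g''=g^+$ and $s=s^+$. We must show that the derivative of $g'\mapsto s''$ at $g^-$ is invertible.

Planar variations of $g'$ produce planar variations of $s''$. Suppose that one of them leaves $s''=s^+$ unchanged to first order. Write $s'=(p,z)$, $\Omega=p+qz$ and $y=g^+-g'$. The following equations then hold to first order. The first equation of (11), applied to both steps, gives
$$\langle y,s'\rangle=pq=-\langle y,s^+\rangle.$$
Hence $-\langle g',s'\rangle=p(q+\Lambda)-h^+\Omega/q$. The second equation of (11), applied to both steps, now gives
$$\Big(\frac\Omega p\Big)^2=K^+\frac p{p+q},\qquad a^-\Big(q+\Lambda-\frac{h^+}q\frac\Omega p\Big)=K^+\frac{p^2}{q^3}.$$
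The first relation gives $\Omega/p$ a positive derivative with respect to $p$, and the second a negative one. So the variations of $p$ and $\Omega$ vanish. The variation of $y$ is then annihilated by both $s^-$ and $s^+$, and is zero. Thus the derivative is invertible on the plane.

A variation $[0,Z]$ of $g'$ with $Z\perp u,v$ changes none of the scalars in (10) to first order. By (10) and (12), it changes $s'$ by $(0,Z')$, where
$$Z'=-\Big(\frac{a^-q}{1+q}+\frac\zeta{(1+q)^2}\Big)Z.$$
In the second step the coefficient of $s'$ is $q$, as the first coordinates show. So $s''$ changes by $(0,Z'')$, where
$$Z''=qZ'+\frac{\zeta}{(1+q)^2}Z=-\Big(\frac{a^-q^2}{1+q}+\frac{(q-1)\zeta}{(1+q)^2}\Big)Z.$$
This is a fixed nonzero multiple of $Z$, which completes the proof. ∎

The zigzag can be entered from a steepest descent step. Put $\tau^*=\beta/(4\Lambda)$, with $\Lambda$ evaluated at $\delta=0$.

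**Lemma 3.3.** *For all small $\delta$ and all $\tau\in[\beta\tau^*,\tau^*]$, there are $s^\circ=(p,z)$ and an integer $j$ with $|j|\le c$ such that, with $g^\circ=-s^\circ/\tau$,*
$$s^+=\beta^ja^+T_\delta(g^\circ,s^\circ,g^+)$$
*and*

$$\begin{gathered}\beta^2/9\le p\le1/3,\qquad\beta/5\le z\le1/2,\qquad p/\tau\ge\xi+1,\\ \langle g^+-g^\circ,s^+\rangle\ge-q/2,\qquad\langle g^+-g^\circ,s^\circ\rangle\ge3q.\end{gathered}\tag{14}$$

*Proof.* We solve (11) for $p$ and $\Omega=p+qz$, with $w=g^++(1+1/\tau)s^\circ$. At $\delta=0$ the first equation gives
$$p=\frac{\Lambda\tau}{1+\tau}\in[\beta^2/8,\beta/4],\qquad m=\frac{h^+\Omega}q.$$
The second becomes $\beta^ja^+q\Lambda=h^+\Omega^3/(qp^4)$. Choose $j$ so that $\Omega/q\in[\beta/2,1/2]$. Then
$$z=\frac{\Omega-p}q,\qquad\frac p\tau=\Lambda-p,\qquad\langle g^+-g^\circ,s^+\rangle=-pq,\qquad\langle g^+-g^\circ,s^\circ\rangle=m-p^2.$$
All inequalities in (14) are strict, by the lower bound on $h^+$. The Jacobian with respect to $(p,\Omega)$ is triangular and nonsingular. The implicit function theorem extends the solution to small $\delta$, uniformly in $\tau$ by compactness. ∎

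### 3.2. The iterates

Let $\mathcal H=\mathbb R^2\oplus L^2(\mathbb R)$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Let $U_r$ be the unitary group that fixes $\mathbb R^2$ and maps $\phi\in L^2(\mathbb R)$ to $\phi(\cdot-r)$. With $\varphi(x)=(2/\pi)^{1/4}\exp(-x^2)$, take
$$u=(e_1+\varphi)/\sqrt2,\qquad v=(e_2+\varphi')/\sqrt2.$$
These vectors are orthonormal, their orbits under $U_r$ are smooth, and

$$\langle u,U_ru\rangle=\tfrac12\big(1+\exp(-r^2/2)\big),\qquad\langle v,U_ru\rangle=-\tfrac r2\exp(-r^2/2),\qquad\langle e_2,U_ru\rangle=0.\tag{15}$$

The remaining parameters are chosen in the following order. First comes a large constant $L$, specified in Lemma 4.5, and then a small constant $c_0$, specified at (22). Both depend only on $\beta,\eta,\bar\sigma$. Next, $\delta$ is small in terms of $\beta,\eta,\bar\sigma$, and we assume that

$$a^+\delta^2\text{ is a power of }\beta,\qquad\lambda\le c_0\delta^2,\qquad13\xi\delta/h^-\le\mu\le1/2.\tag{16}$$

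Last comes a large even integer $k_0$. The constants in $O(\cdot)$ may depend on $\delta$ and $\mu$, but not on $k_0$. The index $k$ below will differ from the iteration counter by a constant.

Put $\kappa=(1+\mu)/2\in(1/2,3/4]$ and $u_k=U_{\ln k}u$. For large even $k$, prescribe
$$(g_k,s_k)=k^{-\kappa}U_{\ln k}(g^+,s^+).$$
For large odd $k$, apply Lemma 3.2 to the data $k^\kappa U_{-\ln k}(g_{k\mp1},s_{k\mp1})$, and put $(g_k,s_k)=k^{-\kappa}U_{\ln k}(g',s')$. These data are smooth functions of $1/k$, and their coordinates are within $c/(\delta k)$ of those of $(g^+,s^+)$. So the coordinates of $(g',s')$ are within $c/(\delta k)$ of those of $(g^-,s^-)$.

With the sign $+$ for even $k$ and $-$ for odd $k$, we obtain

$$s_k=\alpha_kT(g_{k-1},s_{k-1},g_k),\qquad\alpha_k=a^\pm\delta^2,\tag{17}$$

and, for fixed vectors $\tilde g^\pm$,

$$g_k=k^{-\kappa}U_{\ln k}\big(g^\pm+\tilde g^\pm/k+O(k^{-2})\big),\qquad s_k=k^{-\kappa}U_{\ln k}\big(s^\pm+O(1/k)\big).\tag{18}$$

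In particular,
$$s_k+s_{k+1}=(1+q)k^{-\kappa}\big(u_k+O(1/k)\big),\qquad g_{k+2}-g_k=O(k^{-\kappa-1}).$$
The errors $O(k^{-\kappa-1})$ are summable. We can therefore choose points $x_k$ with $x_{k+1}-x_k=s_k$ and

$$x_k=\frac{1+q}2\int_0^kr^{-\kappa}U_{\ln r}u\,dr+O(k^{-\kappa}).\tag{19}$$

Since $\langle e_1,U_ru\rangle=1/\sqrt2$, we have $\|x_k\|\asymp k^{1-\kappa}$.

Define numbers $F_k$, separately for each parity, by $F_k\to0$ and

$$F_{k+2}-F_k=\langle g_k,s_k+s_{k+1}\rangle+\frac\lambda2\|g_{k+2}-g_k\|^2.\tag{20}$$

The right side is $-(1+q)\xi k^{-1-\mu}(1+O(1/k))$. Hence

$$F_k=\frac{(1+q)\xi}{2\mu}k^{-\mu}(1+o(1)).\tag{21}$$

### 3.3. The function

Choose $\tau\in[\beta\tau^*,\tau^*]$ of the form $t\beta^i$ if $t\ge\beta\tau^*$, and of the form $\beta^i$ otherwise, with an integer $i\ge0$. Using Lemma 3.3, put
$$(g_\circ,s_\circ)=k_0^{-\kappa}U_{\ln k_0}(g^\circ,s^\circ).$$
Let $\mathcal P$ consist of the zero function and the following affine pieces, where $k\ge k_0$:
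$$\begin{aligned}A_k(x)&=F_k+\langle g_k,x-x_k\rangle,\\ V_k(x)&=A_k(x)+(-1)^kL\delta^{-1}k^{-\kappa}\langle e_2,x-x_k\rangle-k^{-2\kappa},\\ A_\circ(x)&=F_{k_0}-qk_0^{-2\kappa}+\langle g_\circ,x-x_{k_0}\rangle.\end{aligned}$$
Define $f$ by (9). The piece $V_k$ will make the line search reject all trial points beyond $x_k$.

We say that $A_k$ and $V_k$ have index $k$, and that $A_\circ$ has index $k_0$. A piece of index $k$ has gradient norm at most $c\delta^{-1}k^{-\kappa}$. We can thus choose $c_0$ so that $\lambda\le c_0\delta^2$ implies

$$\frac\lambda2\|\nabla P-\nabla P'\|^2\le\frac18k^{-2\kappa}\quad\text{whenever $P$ and $P'$ have indices at least }k.\tag{22}$$

## 4. Convergence analysis

### 4.1. The lower bound

Lemmas 4.1–4.5 hold for the parameter choices of Section 3.2. The first shows that the values assigned to the two parities are compatible.

**Lemma 4.1.** *For all large $k$, the number $b_k=F_{k+1}-A_k(x_{k+1})$ satisfies*
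$$\tfrac38k^{-2\kappa}\le b_k\le\tfrac34q\,k^{-2\kappa}.$$

*Proof.* By (20), (17) and the first equation of (8),

$$\begin{aligned}b_k+b_{k+1}&=-\langle g_{k+1}-g_k,s_{k+1}\rangle+O(k^{-2\kappa-2})\\&=\langle s_k,s_{k+1}\rangle+\alpha_{k+1}\langle g_{k+1},s_k\rangle+O(k^{-2\kappa-2}).\end{aligned}\tag{23}$$

For even $k$ it follows that
$$b_k-b_{k+2}=\langle s_k-s_{k+2},s_{k+1}\rangle+\delta^2\big\{a^-\langle g_{k+1},s_k\rangle-a^+\langle g_{k+2},s_{k+1}\rangle\big\}+O(k^{-2\kappa-2}).$$
The expression in braces vanishes on the unperturbed zigzag, by (12). By the coordinate bounds preceding (17), its absolute value is at most $c\delta^{-1}k^{-2\kappa-1}$.

Let a dot denote the derivative along $U_r$ at $r=0$. The first term equals
$$2k^{-2\kappa-1}\big(\kappa\langle s^+,s^-\rangle-\langle\dot s^+,s^-\rangle+o(1)\big).$$
Here $\langle s^+,s^-\rangle=q-\delta^2$, and $|\langle\dot s^+,s^-\rangle|\le c\delta$ because $\langle\dot u,u\rangle=0$. Thus
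$$|k^{2\kappa+1}(b_k-b_{k+2})-2\kappa q|\le c\delta+o(1).$$
Summing over $k,k+2,\dots$ and using $b_k\to0$, we obtain $|k^{2\kappa}b_k-q/2|\le c\delta+o(1)$ for even $k$. By (23), the same estimate holds for odd $k$. The claim follows for small $\delta$. ∎

**Lemma 4.2.** *For $P\in\mathcal P$, put*
$$\Gamma_i(P)=F_i-P(x_i)-\frac\lambda2\|g_i-\nabla P\|^2.$$
*If $k\ge k_0$ and $P\in\{A_k,V_k\}$, then $\Gamma_i(P)\ge0$ for all $i\ge k_0-2$.*

*Proof.* For every affine $P$, equation (20) gives

$$\begin{aligned}\Gamma_{i+2}(P)-\Gamma_i(P)&=\big\langle g_i-\nabla P,\ s_i+s_{i+1}-\lambda(g_{i+2}-g_i)\big\rangle\\&=(1+q)i^{-\kappa}\big\langle g_i-\nabla P,\ u_i+O(1/i)\big\rangle.\end{aligned}\tag{24}$$

For $P\in\{A_k,V_k\}$ we have

$$\nabla P=k^{-\kappa}U_{\ln k}\big(-\xi u+hv+h'e_2+O(1/k)\big),\qquad h=h^\pm/\delta,\quad|h'|\le L/\delta.\tag{25}$$

Put $r=\ln(i/k)$ and $\psi(r)=\frac12(1+\exp(-r^2/2))-\exp(-\kappa r)$. By (15), the last inner product in (24), multiplied by $k^\kappa$, equals

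$$\xi\psi(r)+\frac h2r\exp(-r^2/2)+O\Big(\frac{1+\exp(-\kappa r)}{\min\{i,k\}}\Big).\tag{26}$$

The function $\psi$ has the sign of $r$. This is immediate for $r<0$ and for $r\ge2$. For $0<r\le2$ it follows from
$$\tfrac12(1+\exp(-r^2/2))\ge\exp(-r^2/4)\ge\exp(-r/2).$$
Since $\psi'(0)=\kappa$, the limits at $\pm\infty$ show that $|\psi(r)|$ is at least a positive multiple of $\min\{|r|,1\}(1+\exp(-\kappa r))$. Also,
$$\min\{|r|,1\}\min\{i,k\}\ge\tfrac12\min\{|i-k|,k_0-2\}.$$
Hence there is $J$, independent of the large integer $k_0$, such that (24) has the sign of $i-k$ whenever $|i-k|\ge J$. For $|i-k|<J$, it is $O(k^{-2\kappa-1})$.

By Lemma 4.1, (22) and $(-1)^k\langle e_2,s_k\rangle<0$, each of
$$\Gamma_{k+1}(A_k),\qquad\Gamma_k(V_k),\qquad\Gamma_{k+1}(V_k)$$
is at least $\frac14k^{-2\kappa}$. Summing (24) away from these indices proves the claim, except when $P=A_k$ and $i-k$ is even.

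In that case $\Gamma_k(A_k)=0$, and (24) vanishes at $i=k$. For $0<|i-k|<J$, the error in (26) improves to $o(1/k)$. Indeed, $g_i-g_k=O(k^{-\kappa-1})$, and the two terms containing $\tilde g^\pm$ in (18) differ by $o(k^{-\kappa-1})$, by strong continuity of $U_r$. The main term of (26) has order $1/k$. So (24) has the sign of $i-k$ for all $i$ of this parity, and $\Gamma_i(A_k)\ge0$. ∎

**Lemma 4.3.** *The piece $A_i$ dominates at $x_i$ for $i\ge k_0$. The piece $A_\circ$ dominates at $x_{k_0}-\vartheta s_\circ$ for $1\le\vartheta\le2$.*

*Proof.* All comparisons with the zero function follow from (21), because $\mu<2\kappa$. For the first claim it remains to prove $\Gamma_i(A_\circ)\ge0$.

For $i=k_0$ and $i=k_0+1$, this follows from (14), (22) and $b_{k_0}\ge0$. Now let $i\ge k_0$ and $r=\ln(i/k_0)$. We have $\langle u,U_ru\rangle\ge\max\{1/2,\exp(-\kappa r)\}$, so (14) gives
$$k_0^\kappa\langle g_i-g_\circ,u_i+O(1/i)\rangle\ge(\xi+1)\langle u,U_ru\rangle-\xi\exp(-\kappa r)-c\delta-O(1/k_0)>0.$$
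The first claim follows from (24).

Let $x=x_{k_0}-\vartheta s_\circ$. Apply the map $x'\mapsto k_0^\kappa U_{-\ln k_0}(x'-x_{k_0})$. Up to $O(1/k_0)$, the points $x_{k_0-2},\dots,x_{k_0+1}$ acquire the step coordinates
$$(-1-q,0),\qquad(-1,-1),\qquad(0,0),\qquad(q,-1).$$
Their convex hull contains $[-1,0]^2$, and hence contains the image $(-\vartheta p,-\vartheta z)$ of $x$.

At these four points, Lemmas 4.1 and 4.2 and (20) give, for every $P\in\{A_k,V_k\}$ with $k\ge k_0$,
$$P(x_i)-A_{k_0}(x_i)\le F_i-A_{k_0}(x_i)\le\big(\tfrac34q+o(1)\big)k_0^{-2\kappa}.$$
All gradients are $O(k_0^{-\kappa})$, so $P(x)-A_{k_0}(x)\le qk_0^{-2\kappa}$. On the other hand, (14) gives $A_\circ(x)-A_{k_0}(x)\ge2qk_0^{-2\kappa}$. The second claim follows from (22). ∎

**Lemma 4.4.** *The function $f$ is finite and Lipschitz continuous, and it attains the minimum value $0$.*

*Proof.* Let $P\in\{A_k,V_k\}$. By (15), (19) and (25),
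$$\langle\nabla P,x_k\rangle\ge\frac{1+q}2k^{-\mu}\Big(\int_0^\infty\exp(-(1-\kappa)r)\Big[\frac h2r\exp(-r^2/2)-\xi\Big]dr+o(1)\Big).$$
We have $1/4\le1-\kappa\le1/2$, and Jensen's inequality gives
$$\int_0^\infty r\exp(-r/2-r^2/2)\,dr\ge\exp(-\sqrt{\pi/8})>1/2.$$
Together with (21), this yields
$$P(0)+\frac\lambda2\|\nabla P\|^2\le\frac{1+q}2k^{-\mu}\Big(\frac\xi\mu+4\xi-\frac{h^-}{4\delta}+o(1)\Big).$$
The right side is negative for large $k$, by (16).

Every nonzero piece, including $A_\circ$, is strictly decreasing in the direction $e_1$. Hence all terms in (9) are nonpositive at a sufficiently large multiple of $e_1$. Since $0\in\mathcal P$ and the gradients are bounded, the claim follows. ∎

Proposition 2.2 now gives $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$ for $k\ge k_0$. It also shows that $F=A_\circ$ and $\nabla F=g_\circ$ on the segment in Lemma 4.3. We discard the points with $k<k_0$ and redefine
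$$(x_{k_0-1},g_{k_0-1},s_{k_0-1})=(x_{k_0}-s_\circ,\ g_\circ,\ s_\circ).$$
The starting point is $x_{k_0-1}$ if $t\ge\beta\tau^*$, and $x_{k_0-2}:=x_{k_0-1}+tg_\circ$ otherwise. In the second case $t\le\tau$, so in both cases the starting point lies on that segment.

**Lemma 4.5.** *Suppose that the tolerance used at $x_k$ is at most $k^{-2\kappa}$. If $L$ is large enough in terms of $\beta,\eta,\bar\sigma$, then Algorithm 2.1 generates the points $x_k$, and $F(x_k)$ decreases strictly.*

*Proof.* If $t<\beta\tau^*$, the first unit step stays on a segment where $F$ is affine. It is accepted because $\rho\le1/2$ and $\sigma t\le\bar\sigma\tau^*\le1/2$. It decreases $F$ by at most $ck_0^{-2\kappa}$, and the next direction is $-g_\circ$.

By the choice of $\tau$, Lemma 3.3, (16) and (17), each prescribed step $s_k$ with $k\ge k_0-1$ is the algorithm's direction multiplied by an element of $\{1,\beta,\beta^2,\dots\}$, provided the earlier steps were as prescribed. We show by induction that the line search selects it.

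Lemmas 3.1, 3.3 and 4.1 give, with $c$ independent of $L$,
$$\begin{gathered}10\bar\sigma\beta^{-2}k^{-2\kappa}\le-\langle g_k,s_k\rangle\le ck^{-2\kappa},\qquad\|s_k\|^2\le2\beta^{-2}k^{-2\kappa},\\0\le F(x_{k+1})-F(x_k)-\langle g_k,s_k\rangle\le qk^{-2\kappa},\qquad(-1)^{k+1}\langle e_2,s_k\rangle\ge\tfrac18\beta\delta k^{-\kappa}.\end{gathered}$$
Therefore
$$F(x_{k+1})\le F(x_k)+\tfrac12\langle g_k,s_k\rangle-\sigma\|s_k\|^2.$$
Since $C_k\ge F(x_k)$, the prescribed step passes the test (5).

Each step decreases $F$ by at most $ck^{-2\kappa}$. By (6), $C_k-F(x_k)$ is at most a sum of earlier decreases and tolerances with weights $\eta,\eta^2,\dots$. For large $k_0$ this gives
$$C_k+\epsilon_k\le F(x_k)+ck^{-2\kappa},$$
again with $c$ independent of $L$.

Every earlier trial point has the form $x_k+rs_k$ with $r\ge1/\beta$. Convexity gives $\langle g_{k+1},s_k\rangle\ge\langle g_k,s_k\rangle$, so
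$$F(x_k+rs_k)\ge V_{k+1}(x_k+rs_k)\ge F(x_k)+\Big(\frac{L\beta}9(r-1)-cr-1\Big)k^{-2\kappa}.$$
Since $r-1\ge(1-\beta)r$, a sufficiently large $L$ makes this exceed $C_k+\epsilon_k$ for all such $r$. Thus all earlier trial points are rejected. ∎

These lemmas give the main result.

**Theorem 4.6.** *Let $\bar\sigma\ge1$ and $\sigma\le\bar\sigma t$. There is $C=C(\beta,\eta,\bar\sigma)$ with the following property. Whenever*
$$C\sqrt{t\lambda}\le\mu\le\tfrac12,$$
*there are a Lipschitz convex function $f$ on a separable Hilbert space, having a minimizer, and a starting point $x_0$ such that Algorithm 2.1 generates the same infinite sequence for all admissible choices of $\rho$, $\eta_k$ and $\epsilon_k$. Along this sequence $F(x_k)$ decreases strictly, and*
$$F(x_k)-F^*\asymp k^{-\mu},\qquad\|x_k\|\asymp k^{(1-\mu)/2}.$$

*Proof.* Use the normalization of Remark 2.3. The function $a^+$ is continuous and positive at $\delta=0$. Hence, for small $\delta_1$, the interval $[\delta_1,2\delta_1/\sqrt\beta]$ contains a $\delta$ for which $a^+\delta^2$ is a power of $\beta$. Take $\delta_1=\sqrt{\lambda/c_0}$. If $C$ is large, this $\delta$ is small enough for the preceding lemmas and satisfies (16).

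Replacing $f$ by $\Theta^2f(\cdot/\Theta)$, and multiplying the starting point by $\Theta$, is equivalent to dividing all tolerances by $\Theta^2$. Their upper bounds decrease geometrically, so one large $\Theta$ ensures the hypothesis of Lemma 4.5 at all iterations. The conclusions follow from Lemmas 4.4 and 4.5, (19) and (21). ∎

The same lower bound holds for $f(x_k)$, since $f\ge F$. It also holds for $f(p(x_k))=F(x_k)-\frac\lambda2\|g_k\|^2$, since $\|g_k\|^2=O(k^{-1-\mu})$.

**Corollary 4.7.** *Under the hypotheses of Theorem 4.6, there are $R,c_1>0$ with the following property. For every $N$ there are a coercive polyhedral convex function on $\mathbb R^{2N+1}$ and a starting point within distance $R$ of a minimizer such that*
$$F(x_k)-F^*\ge c_1(k+1)^{-\mu},\qquad0\le k\le N.$$

*Proof.* Keep the zero function, the pieces dominating at the first $N+1$ iterates, and the at most $N$ pieces used to reject trial points. Their gradients lie in a subspace of dimension $2N+1$. Restrict the pieces to this subspace, and project the iterates and a fixed minimizer onto it. The values of the pieces and the first $N$ steps are unchanged, and distances do not increase.

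Add the affine functions $\pm x^{(i)}-R'$, where $x^{(i)}$ ranges over orthonormal coordinates. For large $R'$, they affect neither domination at these iterates nor the chosen minimizer. The function (9) is now coercive, and Proposition 2.2 shows that the first $N$ iterations are reproduced. ∎

### 4.2. Upper bounds

In this subsection $\mathcal H$ is any real Hilbert space, $f$ has a minimizer $x^*$, and Algorithm 2.1 generates an infinite sequence. The first proof adapts the usual estimate of path length by function decrease; see [1].

**Theorem 4.8.** *There is an absolute constant $c_*>0$ such that, if $t\lambda\le1$ and $0<\sigma\le t$, then*
$$F(x_k)-F^*=O(k^{-\mu_0}),\qquad\mu_0=c_*\beta(1-\eta)\frac\sigma t(t\lambda)^2.$$

*Proof.* After normalization, $\lambda,\sigma\le1$. For $s=s_k$ and $w=y_k+s_k$, inequality (3) gives $\theta\le1$ and $1/\theta\le\|w\|^2/m\le3/\lambda$. By (4), both $Q$ and $Q^{-1}$ have norm at most $15/\lambda$. Thus, for $k\ge1$,
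$$\|d_k\|\ge\frac\lambda{15}\|g_k\|,\qquad-\langle g_k,d_k\rangle\ge\frac\lambda{15}\|g_k\|\|d_k\|.$$
Since $\nabla F$ is $1/\lambda$-Lipschitz, (5) holds for all $\alpha\le\lambda|\langle g_k,d_k\rangle|/(3\|d_k\|^2)$. Consequently $\|s_k\|\ge\beta\lambda^2\|g_k\|/45$, and
$$\|g_{k+1}\|\le M\|s_k\|,\qquad M=46/(\beta\lambda^2).$$

Put
$$H_k=C_k-F^*+\frac{2\bar\epsilon\gamma^k}{1-\gamma},\qquad D_k=H_k-H_{k+1},\qquad R_k=1+\|x_0-x^*\|+\sum_{j<k}\|s_j\|.$$
By (6),
$$D_k\ge(1-\eta)Z_k+\bar\epsilon\gamma^k\ge(1-\eta)\sigma\|s_k\|^2.$$
Since $H_k>0$, both $D_k$ and $s_k$ tend to zero. For large $k$, convexity gives $F(x_{k+1})-F^*\le\|g_{k+1}\|R_k$. Hence

$$H_k\le KD_k+M\|s_k\|R_k,\tag{27}$$

where $K$ depends only on $\eta$ and $\gamma$.

Put $N=2M/((1-\eta)\sigma)$. Multiplying (27) by $\|s_k\|/(H_kR_k)$, we obtain for large $k$
$$\ln\frac{R_{k+1}}{R_k}\le\frac{\|s_k\|}{R_k}\le N\frac{D_k}{H_k}\le N\ln\frac{H_k}{H_{k+1}}.$$
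Thus $R_k=O(H_k^{-N})$, and (27) gives $H_k^{2N+2}=O(D_k)$. The increments of $H_k^{-(2N+1)}$ are therefore eventually bounded below by a positive constant. It follows that
$$F(x_k)-F^*\le H_k=O(k^{-1/(2N+1)}),$$
which proves the theorem with $c_*=1/185$. ∎

For large shifts, the algorithm is a summable perturbation of Popov's iteration [15], also called the optimistic gradient method.

**Theorem 4.9.** *There is an absolute constant $\lambda_*$ such that, if $t\lambda\ge\lambda_*$ and $\sigma\le t/4$, then $x_k$ converges weakly to a minimizer and $F(x_k)-F^*=o(1/k)$.*

*Proof.* After normalization, $\lambda$ is large and $\sigma\le1/4$. In this proof the constants in $O(\cdot)$ are absolute. Write $Q_{k+1}=Q(s_k,s_k+y_k)$. By (3) and (4),
$$\|Q_{k+1}-I\|=O(\|y_k\|/\|s_k\|)=O(1/\lambda).$$
For $k\ge1$, the unit step is therefore accepted and decreases $F$. Moreover, both $-s_k$ and $g_{k+1}$ differ from $g_k$ by $O(\|g_k\|/\lambda)$. For $k\ge2$ we also have $\|g_k+s_k\|=O(\|y_{k-1}\|)$.

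The secant equation reads $(Q_{k+1}-I)(s_k+y_k)=-y_k$. It gives

$$s_{k+1}=-g_{k+1}-y_k-r_k,\qquad r_k=(Q_{k+1}-I)(g_k+s_k+2y_k).\tag{28}$$

Put $\nu_k=\|y_k\|^2/\|g_k\|$. For $k\ge2$ we have $\|r_k\|=O(\nu_k+\nu_{k-1})$. By (3),
$$\|g_{k+1}\|-\|g_k\|\le\frac{-\langle s_k,y_k\rangle+\langle g_k+s_k,y_k\rangle+\frac12\|y_k\|^2}{\|g_k\|}\le-\lambda\nu_k+O(\nu_k+\nu_{k-1}).$$
For large $\lambda$, summation gives $\sum\nu_k<\infty$, and hence $\sum\|r_k\|<\infty$.

Let $z_k=x_k+g_{k-1}$. By (28), $z_{k+1}=z_k-g_k-r_{k-1}$. For $k\ge2$ and every minimizer $x^*$,
$$\begin{aligned}\|z_k-g_k-x^*\|^2&=\|z_k-x^*\|^2-2\langle g_k,x_k-x^*\rangle-\langle g_k,2g_{k-1}-g_k\rangle\\&\le\|z_k-x^*\|^2-2\big(F(x_k)-F^*\big).\end{aligned}$$
Since the errors $r_k$ are summable, $\|z_k-x^*\|$ converges and $\sum(F(x_k)-F^*)<\infty$. Monotonicity gives the rate $o(1/k)$.

In particular $g_k\to0$, so $\|x_k-x^*\|$ converges for every minimizer. Every weak cluster point is a minimizer, by weak lower semicontinuity of $F$. By Opial's lemma [6], these two properties imply weak convergence. ∎

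## 5. Concluding remarks

The convergence theorem of [14] cannot be strengthened, for all parameter values, to the guarantees of the proximal point method. Fix the line search parameters and the ratio $\sigma/t\in(0,1/4]$, and assume exact evaluations. For small $t\lambda$, the worst-case convergence exponent over solvable problems in Hilbert spaces lies between constant multiples of $(t\lambda)^2$ and $(t\lambda)^{1/2}$, and the iterates can be unbounded. For large $t\lambda$, the error is $o(1/k)$ and the iterates converge weakly.

The two bounds for small $t\lambda$ do not match, so the exact power of $t\lambda$ remains open. We have also not located the transition between the two regimes. In particular, for the value $t\lambda=1$ used in the experiments of [14], Theorem 4.8 gives a positive exponent, but our results do not decide whether the $1/k$ rate holds.

## REFERENCES

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, 16 (2005), 531–547.

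[2] N. Andrei, Scaled conjugate gradient algorithms for unconstrained optimization, *Computational Optimization and Applications*, 38 (2007), 401–416.

[3] A. Asl and M. L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions, arXiv:1810.00292.

[4] A. Asl and M. L. Overton, Behavior of limited memory BFGS when applied to nonsmooth functions and their Nesterov smoothings, arXiv:2006.11336.

[5] A. Asl and M. L. Overton, Memoryless BFGS on a nonsmooth convex function: two new results, arXiv:2611.10284.

[6] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[7] Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM Journal on Optimization*, 13 (2002), 693–701.

[8] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

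[9] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[10] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009.

[11] M. Fukushima and L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM Journal on Optimization*, 6 (1996), 1106–1120.

[12] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization*, 29 (1991), 403–419.

[13] D. H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, 129 (2001), 15–35.

[14] Y. Ou and X. Zhou, A modified scaled memoryless BFGS preconditioned conjugate gradient algorithm for nonsmooth convex optimization, *Journal of Industrial and Management Optimization*, 14 (2018), 785–801.

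[15] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Mathematical Notes*, 28 (1980), 845–848.

[16] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, 1984, 122–141.

[17] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, 161 (2017), 307–345.

[18] H. Zhang and W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM Journal on Optimization*, 14 (2004), 1043–1056.
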